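# Simplifying the Analysis of Hessian-Accelerated Diffusion Models via an Entropy Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correcting the covariance of each reverse step with the Hessian of the log-density accelerates the DDPM sampler. Liang, Ju, Liang and Shroff proved that the resulting KL error is $\tilde O(T^{-2})$ after $T$ steps, for a broad class of unbounded targets and with estimated scores and Hessians. Their proof sums an infinite Taylor series against posterior moments of every order. We give a short proof of their main theorem, with the same assumptions, the same estimation terms and the same third-derivative term. The error of one step is bounded by the increment of a single function along the heat flow, namely the entropy plus a cubic polynomial in the Hessian. Differentiating this function once reveals the leading term, with the explicit constant $1/12$. The expansion involves only the posterior mean and covariance, and analyticity is never used. The same computation yields their rates for Gaussian mixtures, finite-variance targets and targets with Lipschitz Hessian.

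## 1 Introduction

Diffusion models [2, 3] generate data by learning to undo a gradual corruption by Gaussian noise. Each reverse step costs a network evaluation, so it matters how quickly the error falls with the number $T$ of steps. For Denoising Diffusion Probabilistic Models (DDPMs), the standard step-by-step analysis gives a KL error of order $1/T$, up to logarithms [4].

One way to do better is to match the covariance of each true reverse step as well as its mean. Liang, Ju, Liang and Shroff [1] showed that this gives an error of order $1/T^2$, again up to logarithms. Their main theorem allows unbounded targets, needs no early stopping, and tolerates errors in both the score and the Hessian. It also expresses the leading error through third derivatives of the log-densities.

The proof in [1] passes through nine lemmas. It expands a tilting factor in an infinite series, computes six posterior moments, and controls all the others by an induction over set partitions. Shorter information-theoretic proofs of a $1/T^2$ rate have since appeared [6, 7]. However, they require exact moments, early stopping, and a bounded or sub-Gaussian target, and their bounds do not contain the third-derivative term. This leads to the following question.

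*Question: Does the theorem of [1], in its full generality, have a short and elementary proof?*

We show that it does.

| Target $Q_0$ | Estimation error | Reverse-step bound | Main tool | Result |
|---|---|---|---|---|
| Sub-Gaussian, early-stopped | None | $O(T^{-2})$ | Asymptotics of Gaussian smoothing | [6, §4.2] |
| Bounded, early-stopped | None | $O(T^{-2})$ | Higher-order I-MMSE formulas | [7, §3] |
| Assumptions 1, 2, 4 | Score and Hessian | $\lesssim\sum_t\beta_t^3\Lambda_t$ | Posterior moments of all orders | [1, Thm 1] |
| Assumptions 1, 2, 4 | Score and Hessian | $\frac1{12}\sum_t\beta_t^3\Lambda_t$ | One derivative along the heat flow | Theorem 1 |

*Table 1: Analyses of covariance-matched samplers. The term $\Lambda_t$ is defined in (2), and remainders $o(T^{-2})$ are omitted.*

### 1.1 Our Contributions

**A short proof of the full theorem.** Two observations replace the series expansion.

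1. We compare the true reverse step directly with the *estimated* Gaussian step. The exactly matched Gaussian, whose covariance may be nearly singular, never appears. One scalar inequality separates out the estimation errors (Lemma 1).
2. What remains is the increment of a function $\Phi$ along the heat flow. In $\Phi'$, all terms of low order cancel except the squared third derivative (Lemma 2).

Beyond standard properties of entropy and KL divergence, the only result we quote is de Bruijn's identity.

**Explicit rates from the same two lemmas.** The three target classes of [1] can be treated without verifying any condition on derivatives of all orders. For Gaussian mixtures, the resulting bound does not depend on the number of components.

### 1.2 Related Works on Accelerated Sampling

**Covariance-matched samplers.** A Hessian-corrected sampler with exact estimates was analyzed in [5] for bounded targets. Reeves and Pfister [6] write the error of a step as a cross-entropy minus a conditional entropy, and also obtain faster rates from moment matching. The fact that the divergence to a Gaussian depends only on two moments and an entropy is used in [8].

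The closest work in method is that of Akhtar, El Gadarri, Farias and Jozefiak [7]. They write the error of an exactly matched step as a log-determinant minus a mutual information. They expand both to second order and bound the two remainders using the radius of the support. The cancellation between a log-determinant and an entropy, on which we also rely, is therefore already in [7]. We keep the cubic terms, which identifies the leading error, and we treat estimated kernels and unbounded targets down to time zero. To our knowledge, [1] contains the only earlier proof in this generality.

**Other accelerated samplers.** Different algorithms achieve a better dependence on the accuracy for smoothed targets [9, 10, 11]. Those results do not cover the sampler studied here.

**Entropy along the heat flow.** Our tools are classical. De Bruijn's identity appears in [12, 13]. The higher derivatives of entropy, which we rederive, go back to McKean [14]; see [15, 16] for several dimensions. We also use Tweedie's formula [17], the Stam–Blachman conditioning argument [12, 18], and the eigenbasis argument behind Klein's trace inequality [19].

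## 2 Preliminaries of DDPM

### 2.1 Forward Process

Let $X_0\sim Q_0$ take values in $\mathbb R^d$. Given $\beta_t\in(0,1)$, put $\alpha_t=1-\beta_t$ and $\bar\alpha_t=\prod_{i\le t}\alpha_i$. The forward process is
$$X_t=\sqrt{\alpha_t}\,X_{t-1}+\sqrt{\beta_t}\,W_t,\qquad 1\le t\le T,$$
with independent standard Gaussian vectors $W_t$. We write $Q_t$ and $q_t$ for the law and density of $X_t$. The mean of $X_{t-1}$ given $X_t=x$ is
$$\mu_t(x)=\alpha_t^{-1/2}\big(x+\beta_t\nabla\log q_t(x)\big).$$

### 2.2 Accelerated Reverse Process

Let $s_t$ estimate $\nabla\log q_t$, and let the symmetric matrix $H_t$ estimate $\nabla^2\log q_t$. The sampler of [1] starts from $\widehat P_T=\mathcal N(0,I)$ and uses the kernels
$$\widehat P_{t-1|t}(\cdot\mid x)=\mathcal N\Big(\frac{x+\beta_ts_t(x)}{\sqrt{\alpha_t}},\ \frac{\beta_t}{\alpha_t}\big(I+\beta_tH_t(x)\big)\Big).\tag{1}$$
Its marginals are denoted $\widehat P_t$. (The display defining the estimated mean in [1] omits the factor $\alpha_t^{-1/2}$, which the proofs there use.)

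### 2.3 Metrics and Notation

Errors are measured in KL divergence, and $h$ denotes differential entropy. For vectors, matrices and tensors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the entrywise Euclidean norm and inner product. The letter $Z$ denotes an independent standard Gaussian vector.

As in [1], the target is fixed, a schedule and estimates are given for every large $T$, and $T\to\infty$. Bounds written with $O$, $o$ or $\tilde O$ are uniform in $t$ but may depend on $d$ and $Q_0$. The symbol $\tilde O$ also hides powers of $\log T$. The symbol $\lesssim$ denotes an inequality up to a universal constant, for large $T$.

## 3 Accelerated Convergence Bounds

### 3.1 Technical Assumptions

We work under the hypotheses of [1].

**Assumption 1 (Finite second moment).** $\mathbb E\|X_0\|^2\le M_2d$.

**Assumption 2 (Absolute continuity).** $Q_0$ has a positive analytic density $q_0$.

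**Assumption 3 (Estimation error).** The errors
$$\varepsilon_t^2=\mathbb E\|s_t(X_t)-\nabla\log q_t(X_t)\|^2,\qquad \varepsilon_{H,t}^2=\mathbb E\|H_t(X_t)-\nabla^2\log q_t(X_t)\|^2$$
satisfy $\frac1T\sum_t\varepsilon_t^2\le\varepsilon^2=\tilde O(T^{-2})$ and $\frac1T\sum_t\varepsilon_{H,t}^2\le\varepsilon_H^2=\tilde O(T^{-1})$. Moreover, $\sup_{\ell\ge1}(\mathbb E\|H_t(X_t)\|^\ell)^{1/\ell}=\tilde O(1)$.

**Assumption 4 (Regular partial derivatives).** For every multi-index $a\ne0$, every $\ell\ge1$ and all $t\ge1$,
$$\mathbb E|\partial^a\log q_t(X_t)|^\ell=\tilde O(1),\qquad \mathbb E|(\partial^a\log q_{t-1})(\mu_t(X_t))|^\ell=\tilde O(1).$$

The main text of [1] has $O(1)$ in Assumption 4. We use the weaker form from its appendix (Assumption 5 there), so both versions are covered. We need Assumption 2 only so that the expressions involving $q_0$ are defined.

### 3.2 Main Result

**Definition 1 (Noise schedule).** A schedule is *admissible* with constant $c$ if $\beta_t\le c\log T/T$ for all $t$, and $\bar\alpha_T=o(T^{-2})$.

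Define
$$\mathcal E_T=c(\log T)\,\varepsilon^2+\frac{c^2\log^2T}{T}\,\varepsilon_H^2,\qquad
\Lambda_t=\mathbb E\big\langle(\nabla^3\log q_{t-1})(\mu_t(X_t)),\ \nabla^3\log q_t(X_t)\big\rangle.\tag{2}$$

**Theorem 1 (Smooth $Q_0$; [1, Theorem 1] with explicit constants).** *Under Assumptions 1–4, for an admissible schedule,*
$$\mathrm{KL}(Q_0\|\widehat P_0)\le\mathcal E_T+\frac1{12}\sum_{t=1}^T\beta_t^3\Lambda_t+o(T^{-2}).\tag{3}$$
*If $Q_0$ is not Gaussian, then $\liminf_{T}T^2\sum_t\beta_t^3\Lambda_t>0$, and hence*
$$\mathrm{KL}(Q_0\|\widehat P_0)\lesssim\mathcal E_T+\sum_{t=1}^T\beta_t^3\Lambda_t.$$

Since $\Lambda_t=\tilde O(1)$, the right side of (3) is $\tilde O(T^{-2})$.

**Remark 1.** The bound in [1] is displayed without a remainder, because its proof discards terms of size $o(T^{-2})$, such as the initialization error. The second assertion justifies this for every non-Gaussian target. For Gaussian targets a remainder must be understood. Indeed, take $Q_0=\mathcal N(m,I)$ with $m\neq0$ and exact estimates. Then $\mathcal E_T$ and all $\Lambda_t$ vanish, but $\widehat P_0=\mathcal N((1-\bar\alpha_T)m,I)\ne Q_0$.

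**Corollary 1 (Possibly non-smooth $Q_0$).** *Fix $\beta_1=\delta$. Suppose that Assumptions 1 and 3 hold, and that Assumption 4 and Definition 1 hold for $t\ge2$. Then (3) holds for $\mathrm{KL}(Q_1\|\widehat P_1)$ with the sum over $t\ge2$, and $\mathrm W_2(Q_0,Q_1)^2\le(M_2+1)\delta d$.*

### 3.3 Proof Sketch of Theorem 1

The complete proof is in Appendices A and B. By the chain rule, it suffices to bound the expected KL error $D_t$ of each reverse step. We interpolate the forward step by $Y_\tau=\sqrt{\alpha_t}X_{t-1}+\sqrt\tau\,W_t$, with log-density $u(\tau,\cdot)$, and set
$$\Phi(\tau)=h(Y_\tau)+\tfrac12\,\mathbb E\operatorname{tr}\varphi\big(\tau\nabla^2u(\tau,Y_\tau)\big),\qquad \varphi(a)=a-\frac{a^2}2+\frac{a^3}3.\tag{4}$$

**Step 1: Separating the estimation error (Lemma 1).** The Gaussian cross-entropy formula and a scalar inequality give
$$D_t\le\Phi(\beta_t)-h(Y_0)+\beta_t\varepsilon_t^2+\beta_t^2\varepsilon_{H,t}^2.$$

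**Step 2: Differentiating along the heat flow (Lemma 2).** We have the identity
$$\Phi'(\tau)=\frac{\tau^2}4\,\mathbb E\|\nabla^3u\|^2+\frac{\tau^3}6\,\frac{d}{d\tau}\mathbb E\operatorname{tr}\big[(\nabla^2u)^3\big].$$

**Step 3: Integrating.** It follows that $\Phi(\beta_t)-h(Y_0)=\frac1{12}\beta_t^3G_t+O(\beta_t^{7/2})$, where $G_t=\mathbb E\|\nabla^3\log q_t(X_t)\|^2$. This already proves the accelerated rate.

**Step 4: Recovering the stated form.** The mean value theorem allows us to replace $G_t$ by $\Lambda_t$.

## 4 Example $Q_0$'s: Rates with Explicit Parameter Dependency

The following results correspond to Theorems 2–4 of [1] and are proved in Appendix C. We display the dependence on $c$, which [1] suppresses in the estimation terms.

### 4.1 Gaussian Mixture $Q_0$

**Theorem 2.** *Let $Q_0$ be a mixture of $N$ Gaussians with covariances at least $\lambda I$, where $0<\lambda\le1$. Under Assumption 3, for an admissible schedule,*
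$$\mathrm{KL}(Q_0\|\widehat P_0)\lesssim\frac{c^3d^3\log^3T}{\lambda^3T^2}+\mathcal E_T.$$

The bound in [1], which treats $\lambda$ as a constant, has an additional factor $\min\{d,N\}^3$.

### 4.2 Finite Variance $Q_0$ with Early Stopping

Consider the schedule of [5], with $c>2$ and $c\ge\log(1/\delta)$:
$$\beta_1=\delta,\qquad\beta_t=\kappa\min\{\delta(1+\kappa)^t,1\}\quad(t\ge2),\qquad\kappa=\frac{c\log T}T.\tag{5}$$

**Theorem 3.** *Under Assumptions 1 and 3, for the schedule (5) with fixed $\delta$ and $c$,*
$$\mathrm{KL}(Q_1\|\widehat P_1)\lesssim\frac{c^3d^3\log^3T}{T^2}+\mathcal E_T.$$

### 4.3 $Q_0$ with Lipschitz Hessian Log-Density

**Theorem 4.** *Suppose that $\nabla^2\log q_0$ is $M$-Lipschitz. Use (5) with $\delta=M^{-2/3}T^{-3/2}$ and $\log(1/\delta)\le c\lesssim\log(1/\delta)$. Under Assumptions 1 and 3,*
$$\mathrm{KL}(Q_0\|\widehat P_0)\lesssim\frac{c^3d^3\log^3T}{T^2}+\mathcal E_T.$$

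## 5 Conclusion

The convergence theorem of [1] follows from a scalar inequality and one derivative along the heat flow, supported by elementary regularity estimates. It would be interesting to know whether higher Taylor polynomials of the logarithm play a similar role for samplers that match more than two moments.

## References

[1] Y. Liang, P. Ju, Y. Liang, N. Shroff. Broadening target distributions for accelerated diffusion models via a novel analysis approach. arXiv:2402.13901.

[2] J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. ICML, 2015.

[3] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[4] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

[5] G. Li, Y. Wei, Y. Chen, Y. Chi. Towards faster non-asymptotic convergence for diffusion-based generative models. arXiv:2306.09251.

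[6] G. Reeves, H. D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305.

[7] M. S. Akhtar, A. El Gadarri, V. F. Farias, A. D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.

[8] F. Bao, C. Li, J. Zhu, B. Zhang. Analytic-DPM: an analytic estimate of the optimal reverse variance in diffusion probabilistic models. ICLR, 2022.

[9] G. Li, C. Cai. Provable acceleration for diffusion models under minimal assumptions. arXiv:2410.23285.

[10] N. Jain, Z. Yin. Second order diffusion sampling with linear dimension dependence under minimal assumptions. arXiv:2612.41754.

[11] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

[12] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 1959.

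[13] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.

[14] H. P. McKean. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Arch. Rational Mech. Anal.* 21, 1966.

[15] C. Villani. A short proof of the "concavity of entropy power". *IEEE Trans. Inf. Theory* 46, 2000.

[16] G. Toscani. A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI. arXiv:1410.2722.

[17] B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106, 2011.

[18] N. M. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inf. Theory* 11, 1965.

[19] E. Carlen. Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.* 529, 2010.

# Appendix

## A Proof of Theorem 1

The $L^\ell$ norms of a random variable increase to its $L^\infty$ norm. Assumption 3 therefore gives $\|H_t\|=\tilde O(1)$ almost everywhere. We take $T$ so large that $\beta_t\le\frac12$ and $\beta_t\|H_t\|\le\frac12$ almost everywhere. In particular, the kernels (1) are well defined.

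### A.1 Step 0: Reducing to One Step

Let $Q_{t-1|t}$ be the conditional law of $X_{t-1}$ given $X_t$. Data processing and the chain rule give
$$\mathrm{KL}(Q_0\|\widehat P_0)\le\mathrm{KL}(Q_T\|\widehat P_T)+\sum_{t=1}^TD_t,\qquad D_t=\mathbb E\,\mathrm{KL}\big(Q_{t-1|t}(\cdot|X_t)\,\|\,\widehat P_{t-1|t}(\cdot|X_t)\big).\tag{6}$$
The law $Q_T$ is a mixture of the Gaussians $\mathcal N(\sqrt{\bar\alpha_T}x_0,(1-\bar\alpha_T)I)$. By convexity,
$$\mathrm{KL}(Q_T\|\widehat P_T)\le\tfrac d2\big(M_2\bar\alpha_T-\bar\alpha_T-\log(1-\bar\alpha_T)\big)=o(T^{-2}).\tag{7}$$

Now fix $t$, and write $\beta=\beta_t$ and $v=\alpha_t(1-\bar\alpha_{t-1})$. For $0\le\tau\le\beta$, let
$$Y_\tau=\sqrt{\alpha_t}X_{t-1}+\sqrt\tau\,W_t\ \overset{d}{=}\ \sqrt{\bar\alpha_t}X_0+\sqrt{v+\tau}\,Z.$$
Thus $Y_\beta=X_t$ and $v+\tau\le1$. When $v+\tau>0$, the density $p=e^u$ of $Y_\tau$ is smooth and positive, and
$$\partial_\tau p=\tfrac12\Delta p,\qquad\partial_\tau u=\tfrac12\big(\Delta u+\|\nabla u\|^2\big).\tag{8}$$
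Define $\Phi$ and $\varphi$ by (4). The next two lemmas use neither Assumption 2 nor Assumption 4.

### A.2 Step 1: Separating the Estimation Error

**Lemma 1.** $D_t\le\Phi(\beta)-h(Y_0)+\beta\varepsilon_t^2+\beta^2\varepsilon_{H,t}^2$.

*Proof.* We may assume $h(Y_0)>-\infty$. At a point $y$, put
$$A=\beta\nabla^2\log q_t(y),\qquad B=\beta H_t(y),\qquad e=s_t(y)-\nabla\log q_t(y).$$
The laws of $Y_0$ given $Y_\beta=y$ form an exponential family with parameter $y/\beta$. Its log-partition function is $\log q_t(y)+\|y\|^2/(2\beta)$, up to a constant. Differentiating twice gives Tweedie's formulas: the mean is $y+\beta\nabla\log q_t(y)$ and the covariance is $\beta(I+A)$. In particular, $A\succeq-I$.

After scaling by $\sqrt{\alpha_t}$, the kernel (1) becomes $\mathcal N(y+\beta s_t(y),\beta(I+B))$. The divergence $D_t$ is the expected cross-entropy with this Gaussian, minus
$$h(Y_0\mid Y_\beta)=h(Y_0)+\tfrac d2\big(1+\log(2\pi\beta)\big)-h(Y_\beta).$$
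Hence
$$D_t=h(Y_\beta)-h(Y_0)+\tfrac12\mathbb E\Big[\log\det(I+B)+\operatorname{tr}\big((I+B)^{-1}(A-B)\big)+\beta\,e^\top(I+B)^{-1}e\Big].\tag{9}$$
The last term in the bracket is at most $2\beta\|e\|^2$. For the other two terms, we claim that
$$\log(1+b)+\frac{a-b}{1+b}-2(a-b)^2\le\varphi(a)\qquad(a\ge-1,\ b\ge-\tfrac12).\tag{10}$$

The derivative of the left side in $b$ is $(a-b)\big(4-(1+b)^{-2}\big)$. Its maximum $\psi(a)$ is therefore attained at $b=\max\{a,-\frac12\}$. There are two cases:

- For $a\ge-\frac12$, we have $\psi(a)=\log(1+a)$, so $\varphi'-\psi'=a^3/(1+a)$.
- For $-1\le a\le-\frac12$, we have $\psi'(a)=-4a$, so $\varphi'-\psi'=1+3a+a^2<0$.

Thus $\varphi-\psi$ is smallest at $a=0$, where it vanishes. This proves (10).

Let $(a_i,x_i)$ and $(b_j,z_j)$ be orthonormal eigensystems of $A$ and $B$. Apply (10) to $(a_i,b_j)$, multiply by $\langle x_i,z_j\rangle^2$, and sum over $i,j$. The result is
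$$\log\det(I+B)+\operatorname{tr}\big((I+B)^{-1}(A-B)\big)\le\operatorname{tr}\varphi(A)+2\|A-B\|^2.$$
Substituting into (9) proves the lemma. ∎

### A.3 Step 2: Differentiating along the Heat Flow

We first record why all the integrals below converge. For a random vector $U$ with positive density $g$, and $\ell\ge1$, write
$$N(U)=N_{a,\ell}(U)=\big\|(\partial^ag/g)(U)\big\|_{L^\ell}.$$
Suppose that the derivatives of $g$ up to order $|a|$ are integrable. If $V$ is independent of $U$ and $U+V$ has density $\tilde g$, differentiating the convolution gives
$$\frac{\partial^a\tilde g}{\tilde g}(U+V)=\mathbb E\Big[\frac{\partial^ag}{g}(U)\ \Big|\ U+V\Big].\tag{11}$$
By Jensen's inequality and a change of scale,
$$N(U+V)\le N(U),\qquad N(\lambda U)=\lambda^{-|a|}N(U)\quad(\lambda>0).\tag{12}$$

Let $\mathcal P$ be the set of polynomials in the spatial derivatives $\partial^au$, $a\ne0$. Equivalently, these are the polynomials in the ratios $\partial^ap/p$. This set is closed under spatial derivatives and, by (8), under $\partial_\tau$. By (12), $N(Y_\tau)\le\tau^{-|a|/2}N(Z)$. Hölder's inequality then shows that $\mathbb E|f(\tau,Y_\tau)|$ is locally bounded in $\tau>0$ for each $f\in\mathcal P$.

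With all functions evaluated at $(\tau,Y_\tau)$, define
$$m_k(\tau)=\mathbb E\operatorname{tr}\big[(\nabla^2u)^k\big],\qquad G(\tau)=\mathbb E\|\nabla^3u\|^2.$$

**Lemma 2.** *For $\tau>0$,* $\ \Phi'(\tau)=\frac14\tau^2G(\tau)+\frac16\tau^3m_3'(\tau)$.

*Proof.* Let $L=\partial_\tau-\frac12\Delta-\nabla u\cdot\nabla$. For $f\in\mathcal P$, (8) gives $(\partial_\tau-\frac12\Delta)(fp)=p\,Lf$. Every derivative of $fp$ is $p$ times an element of $\mathcal P$, and so is integrable. Integrating in space removes the Laplacian, and Fubini's theorem gives
$$\tfrac{d}{d\tau}\mathbb Ef=\mathbb E\,Lf,\qquad Lf\in\mathcal P.\tag{13}$$
Differentiating (8) twice in space gives $L\nabla^2u=(\nabla^2u)^2$. Also, $L(f^2)=2fLf-\|\nabla f\|^2$. Applying (13) to the trace and the squared norm of $\nabla^2u$ yields
$$m_1'=m_2,\qquad m_2'=2m_3-G.$$

De Bruijn's identity [12, 13] states that $\frac d{d\tau}h(Y_\tau)=\frac12\mathbb E\|\nabla u\|^2$ for $\tau>0$, whenever $\mathbb E\|Y_0\|^2<\infty$. By integration by parts, this derivative equals $-\frac12m_1$. Since $2\Phi=2h(Y_\tau)+\tau m_1-\frac12\tau^2m_2+\frac13\tau^3m_3$, we obtain
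$$\begin{aligned}2\Phi'&=-m_1+(m_1+\tau m_2)-\Big(\tau m_2+\tau^2m_3-\frac{\tau^2}2G\Big)+\Big(\tau^2m_3+\frac{\tau^3}3m_3'\Big)\\&=\frac{\tau^2}2G+\frac{\tau^3}3m_3'.\qquad∎\end{aligned}$$

### A.4 Step 3: Integrating

We use the following crude bounds, which are proved in Appendix B.

**Lemma 3.** *For each $f\in\mathcal P$ there are constants $C$ and $k$, independent of $t$ and $T$, such that:*

*(a) $\mathbb E|f(\tau,Y_\tau)|\le C\tau^{-1/2}$ for $t\ge1$ and $0<\tau\le\beta$.*

*(b) $|f(\tau,y)|\le C\big((1+\|y\|)/v\big)^k$ for $t\ge2$, $0\le\tau\le\beta$ and $y\in\mathbb R^d$.*

As $\tau\downarrow0$, we have $h(Y_\tau)\to h(Y_0)$. Indeed, adding independent noise cannot decrease entropy. Conversely, the second moments converge and $\mathrm{KL}(\cdot\|\mathcal N(0,I))$ is weakly lower semicontinuous, so $\limsup h(Y_\tau)\le h(Y_0)$.

By Lemma 3(a) and (13), the functions $m_1,m_2,m_3,m_3'$ and $G'$ are all $O(\tau^{-1/2})$. Hence $\Phi(0+)=h(Y_0)$, and $G(\tau)=G_t+O(\sqrt\beta)$ with $G_t=G(\beta)$. Integrating Lemma 2 gives
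$$\Phi(\beta)-h(Y_0)=\tfrac1{12}\beta^3G_t+O(\beta^{7/2}).$$
Combine this with Lemma 1, (6) and (7). Since $\sum_t\beta_t^{7/2}=\tilde O(T^{-5/2})$,
$$\mathrm{KL}(Q_0\|\widehat P_0)\le\mathcal E_T+\frac1{12}\sum_{t=1}^T\beta_t^3G_t+o(T^{-2}).\tag{14}$$

### A.5 Step 4: Recovering the Stated Form

**Replacing $G_t$ by $\Lambda_t$.** For $t\ge2$, we have $\Lambda_t-G_t=\mathbb E\langle\Gamma(X_t),\nabla^3\log q_t(X_t)\rangle$, where
$$\begin{aligned}\Gamma(y)&=(\nabla^3\log q_{t-1})(\mu_t(y))-\nabla^3\log q_t(y)\\&=\alpha_t^{3/2}\,\nabla^3u\big(0,\,y+\beta\nabla u(\beta,y)\big)-\nabla^3u(\beta,y).\end{aligned}$$
Apply the mean value theorem on the segment joining these two space-time points. Lemma 3(b) bounds $\nabla u$, $\nabla^3u$, $\nabla^4u$ and $\partial_\tau\nabla^3u$, and $1-\alpha_t^{3/2}\le2\beta$. Hence, for some fixed $C$ and $k\ge1$,
$$\|\Gamma(y)\|\le C\beta\big((1+\|y\|)/v\big)^k.$$
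Assumption 1 now gives $\mathbb E\|\Gamma(X_t)\|^{1/k}=O(\beta^{1/k}/v)$. By Cauchy–Schwarz and Assumption 4,
$$|\Lambda_t-G_t|^2\le\mathbb E\|\Gamma\|^{1/k}\cdot\mathbb E\big[\|\Gamma\|^{2-1/k}\|\nabla^3\log q_t\|^2\big]=\tilde O(T^{-1/k})/v.$$

Put $\theta=T^{-1/(2k)}$ and split the steps into two groups.

- If $1-\bar\alpha_{t-1}>\theta$, then $v\ge\theta/2$, so $|\Lambda_t-G_t|=\tilde O(\sqrt\theta)$.
- The other steps, including $t=1$, form an initial segment. Their total length $\sum\beta_t$ is at most $-\log(1-\theta)+\max_t\beta_t=O(\theta)$. On them, $|\Lambda_t-G_t|=\tilde O(1)$ by Assumption 4.

Therefore
$$\sum_t\beta_t^3|\Lambda_t-G_t|=\tilde O(T^{-2}\sqrt\theta)=o(T^{-2}).\tag{15}$$
Together with (14), this proves (3).

**Absorbing the remainder.** Suppose that $Q_0$ is not Gaussian. Let $\pi_r$ be the density of $\sqrt rX_0+\sqrt{1-r}Z$, and put $J(r)=\int\pi_r\|\nabla^3\log\pi_r\|^2$, so that $G_t=J(\bar\alpha_t)$. If $J(r)=0$ for some $r\in(0,1)$, then $\pi_r$ is Gaussian, and characteristic functions show that $Q_0$ is Gaussian too. Thus $J>0$. By Fatou's lemma $J$ is lower semicontinuous, so it has a positive minimum on $[\frac14,\frac34]$.

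The sequence $\bar\alpha_t$ falls from $1$ to $o(1)$ in decrements of at most $\beta_t=o(1)$. The steps with $\bar\alpha_t\in[\frac14,\frac34]$ therefore satisfy $\sum\beta_t\ge\frac14$. By Hölder's inequality they satisfy $\sum\beta_t^3\ge4^{-3}T^{-2}$. Hence $\liminf T^2\sum_t\beta_t^3G_t>0$, and (15) completes the proof of Theorem 1. ∎

## B Auxiliary Proofs for Theorem 1

### B.1 Proof of Lemma 3(a)

By Hölder's inequality, it suffices to bound each $N(Y_\tau)$ by a constant times a power of $\log(1/\tau)$. We use (12) throughout.

If $\bar\alpha_t\le\frac14$, then $v=\alpha_t-\bar\alpha_t\ge\frac14$, so $N(Y_\tau)\le N(Z/2)$.

Otherwise, $N(Y_\tau)\le2^{|a|}N(X_0+\sqrt\tau Z)$. Consider the schedule with $T'=\lceil\tau^{-2}\rceil$ steps, and mark its quantities by primes. Here $T'$ is large because $\tau\le c\log T/T$. The vector $X_1'/\sqrt{\alpha_1'}$ is $X_0$ plus Gaussian noise of variance
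$$\beta_1'/\alpha_1'\le2c\log T'/T'\le\tau.$$
Consequently,
$$N(X_0+\sqrt\tau Z)\le N\big(X_1'/\sqrt{\alpha_1'}\big)\le N(X_1').$$
By Assumption 4 at the first step, the right side is at most a constant times a power of $\log T'$. ∎

### B.2 Proof of Lemma 3(b)

It suffices to treat $f=\partial^ap/p$. Let $j=|a|$, $\xi=y-\sqrt{\bar\alpha_t}X_0$ and $\gamma(r)=\exp\big(-r^2/(2(v+\tau))\big)$. Applying (11) with $U$ equal to the Gaussian part of $Y_\tau$ gives
$$|f(\tau,y)|\le\frac{C}{v^{j}}\left(1+\frac{\mathbb E\big[\|\xi\|^j\gamma(\|\xi\|)\big]}{\mathbb E\,\gamma(\|\xi\|)}\right).$$
Set $\rho=\|y\|+\sqrt{2M_2d}+\sqrt j$. By Markov's inequality, $\|\xi\|\le\rho$ with probability at least $\frac12$, so the denominator is at least $\gamma(\rho)/2$. Since $v+\tau\le1$, the function $r^j\gamma(r)$ decreases for $r\ge\rho$. Splitting the numerator at $\|\xi\|=\rho$ therefore bounds the ratio by $\rho^j+2\rho^j$. ∎

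## C Proofs of Corollary 1 and Theorems 2 to 4

### C.1 Proof of Corollary 1

Apply Theorem 1 to the fixed target $Q_1$, which has a smooth positive density, and to the steps $2,\dots,T$. For the last claim,
$$\mathbb E\|X_1-X_0\|^2\le(1-\sqrt{1-\delta})^2M_2d+\delta d\le(M_2+1)\delta d.\qquad∎$$

### C.2 An Explicit One-Step Bound

**Lemma 4.** *If $Y_0\overset d=U+\sqrt\sigma Z$ for some $\sigma>0$, then $\Phi(\beta)-h(Y_0)\lesssim(d\beta/\sigma)^3$.*

*Proof.* Let $R_j=\nabla^jp/p$ for $j\le3$. By (12), each of the $d^j$ entries of $R_j$ has $L^6$ norm $\lesssim\sigma^{-j/2}$. By Minkowski's inequality, $\|R_j\|$ has $L^6$ norm $\lesssim(d/\sigma)^{j/2}$. Moreover,
$$\|\nabla^2u\|\le\|R_2\|+\|R_1\|^2,\qquad\|\nabla^3u\|\le\|R_3\|+3\|R_2\|\|R_1\|+2\|R_1\|^3.$$
Thus $m_1$ and $m_2$ are bounded, and $G+|m_3|\lesssim(d/\sigma)^3$. Lemma 2 and an integration by parts give
$$\Phi(\beta)-h(Y_0)=\int_0^\beta\tau^2\Big(\frac G4-\frac{m_3}2\Big)d\tau+\frac{\beta^3}6m_3(\beta)\lesssim(d\beta/\sigma)^3.\qquad∎$$

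### C.3 Proof of Theorem 2

The vector $X_0$ has an independent Gaussian summand of covariance $\lambda I$. Since $\lambda\le1$, so does every $X_{t-1}$. Apply Lemma 4 with $\sigma=\lambda/2$, and then use Lemma 1, (6) and (7). ∎

### C.4 Proof of Theorem 3

Take $T$ so large that $\kappa\le\frac12$. For $t\ge2T/\log T$, we have $\delta(1+\kappa)^t\ge\delta e^{\kappa t/2}\ge1$, so $\beta_t=\kappa$. Hence $\bar\alpha_T\le(e^2/T)^c=o(T^{-2})$.

For $t\ge2$, induction on $t$ gives
$$S:=\sum_{i<t}\beta_i\ge\min\{\delta(1+\kappa)^{t-2},1\}.$$
It follows that $v\ge\frac12(1-e^{-S})\ge\frac14\min\{S,1\}$, and so $\beta_t/v\le9\kappa$. By Lemma 4 with $\sigma=v$, each step $t\ge2$ has $\Phi(\beta_t)-h(Y_0)\lesssim d^3\kappa^3$. Now use Lemma 1, (7), and the version of (6) that stops at time $1$. ∎

### C.5 Proof of Theorem 4

For large $T$ we have $c\ge3$, $\delta\le\kappa\le\frac12$ and $\kappa\|H_t\|\le\frac12$. The preceding argument therefore handles the initialization and all steps $t\ge2$. It remains to treat $t=1$.

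Let $w=\log q_0$. Its Hessian grows at most linearly, so it lies in $L^2(Q_0)$. Take a smooth, compactly supported cutoff $0\le\chi\le1$ with $\|\nabla\chi\|\le1$, and put $n=\|\chi\,\partial_iw\|_{L^4(Q_0)}$. Integration by parts gives
$$n^4=\int\chi^4(\partial_iw)^3\,\partial_iq_0\le3n^2\|\partial_{ii}w\|_{L^2(Q_0)}+4n^3.$$
Thus $n$ is bounded independently of $\chi$. It follows that $\nabla q_0/q_0\in L^4(Q_0)$ and $\nabla^2q_0/q_0\in L^2(Q_0)$. By (12), $m_1$ and $m_2$ are $O(1)$ on $(0,\delta]$.

In the proof of (10), $1-\psi'(a)$ has the sign of $a$, so we also have $\psi(a)\le a$. Lemma 1 therefore remains true with $\Phi(\tau)$ replaced by $h(Y_\tau)+\frac12\tau m_1(\tau)$. This function tends to $h(Y_0)$ as $\tau\downarrow0$, and its derivative is $\frac12\tau m_2(\tau)$. Hence
$$D_1\le O(\delta^2)+\delta\varepsilon_1^2+\delta^2\varepsilon_{H,1}^2.$$
Since $\delta^2=O(T^{-3})$, the theorem follows from (6). ∎
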